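\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal rates and likelihood inference for an Ornstein--Uhlenbeck
diffusion on trees with fossils, under a two-scale condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

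\begin{document}
\maketitle

\begin{abstract}
Large-sample theory for the Ornstein--Uhlenbeck model of trait evolution has
been developed for ultrametric trees, on which all species are sampled at the
same time. Fossils and serial samples fall outside it. We allow the $n$ samples
to lie anywhere on a known tree of any height, with the optimum $\mu$, the
selection strength $\alpha$ and the variance $\sigma^2$ all unknown. We assume
that the process is stationary, that $\alpha$ and $\sigma^2$ lie in fixed
compact subintervals of $(0,\infty)$, and that the tree satisfies a two-scale
condition which weakens the band condition of An\'e, Ho and Roch. The joint
maximum likelihood estimator then has errors of order
$\min(M,\I)^{-1/2}$, $\I^{-1/2}$ and $n^{-1/2}$ for the three parameters, and
these orders are minimax on each tree. Here $M$ is the effective sample size for
$\mu$ when $\alpha$ is known, and $\I$ is an explicit function of the distances
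between samples. At interior parameter values, the three profile likelihood
ratio statistics have $\chi^2_1$ limits whenever $\I\to\infty$. On a complete
binary tree growing at a rate above $2\alpha$, a fossil at a node of age $t$
counts, up to constants, as $e^{2\alpha t}$ independent observations of $\mu$.
On other trees, $\mu$ can be estimated consistently if $\alpha$ is known and
not otherwise.

\paragraph{Keywords}
Ornstein--Uhlenbeck, fossils, non-ultrametric tree, maximum likelihood,
minimax rate, magnitude.
\end{abstract}

\section{Introduction}

The Ornstein--Uhlenbeck (OU) process is the standard model for a continuous
trait evolving under stabilizing selection along a phylogeny \cite{Hansen}. Its
parameters are an optimum $\mu$, a selection strength $\alpha$ and an
infinitesimal variance $\sigma^2$. Living species can say very little about
$\mu$. Ho and An\'e \cite{HoAne13} showed that it has no consistent estimator on
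ultrametric trees of bounded height. An\'e, Ho and Roch \cite{AHR} treated
ultrametric trees of growing height, and found that the rate $n^{-1/2}$ is lost
once the growth rate of the tree exceeds $2\alpha$.

The usual remedy is to sample at several dates, by adding fossils or by
following a population through time \cite{HoAne14a,Slater}. The tree is then no
longer ultrametric, and the tools of \cite{HoAne13,AHR} stop working. The best
linear estimator of $\mu$ can have negative weights. Differences taken along
disjoint paths are correlated. The samples also reveal the local trend
$\alpha(\mu-Y_t)$ of the trait, which ties $\mu$ to $\alpha$ through the
ancestral states. This paper asks how well the three parameters can be estimated
from such data, and whether maximum likelihood achieves it.

\paragraph{Main results}
We consider the stationary process observed at an arbitrary finite set of points
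of a known tree, with $\alpha$ and $\sigma^2$ in fixed compact intervals. Two
numbers govern the problem. The first is the effective sample size $M$ for $\mu$
when $\alpha$ is known. The second is a new index $\I$, which depends only on
the distances between samples. We prove minimax lower bounds of order
\[
\min(M,\I)^{-1/2}\ \text{ for }\mu,\qquad
\I^{-1/2}\ \text{ for }\alpha,\qquad
n^{-1/2}\ \text{ for }\sigma^2
\]
on every tree. The joint maximum likelihood estimator (MLE) attains all three
under a two-scale condition, which rules out trees such as a star with equal
edges. These bounds are non-asymptotic, and their constants do not depend on the
height of the tree or on the sampling dates. Under the same condition, profile
likelihood intervals are asymptotically valid at interior parameter values
whenever $\I\to\infty$.

We draw two consequences. On complete binary trees we determine how fossils
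change the supercritical phase of \cite{AHR}. We also find a second transition,
at $M\asymp\I$. Beyond it, the precision for $\mu$ is limited by our ignorance
of $\alpha$. This regime does not occur on ultrametric trees.

\paragraph{Related work}
The closest results are those of \cite{AHR}, which concern the MLE of $\mu$
for given $\alpha$ and a moment estimator of the covariance parameters, on
ultrametric trees. That paper leaves open the behavior of the MLE of the
covariance parameters, as well as lower bounds for them. Ho and An\'e
\cite{HoAne13} gave a sufficient condition for microergodicity of these
parameters in terms of squared node ages, and a central limit theorem on
symmetric trees. They also observed that $\mu$ can become estimable on a star
with two sampling dates. Bartoszek and Sagitov \cite{BS} studied the sample mean
on Yule trees. The benefit of fossils has mostly been assessed by simulation
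\cite{Slater}. Ying \cite{Ying} treated a densely sampled interval, which is a
tree with one lineage. Vu et al.\ \cite{Vu} studied ancestral state
reconstruction when the parameters are known. Ekvall and Bottai \cite{EB}
obtained uniform approximations for score statistics in mixed models whose
covariance is linear in the parameters, which is not the case here. We know of
no earlier rate theory for general non-ultrametric trees.

Our proofs build on the electrical viewpoint of \cite{AHR}, on the reduction of
the OU process to Brownian motion by rescaling the samples \cite{HoAne14b}, and
on the disjoint contrasts of \cite{HoAne13}. The main new step is to expand the
likelihood over all pairs of samples with nonnegative weights, and to bound
these weights by packing numbers.

\section{Definitions and statements of results}

\subsection{Model}

Let $\tree$ be a finite tree with edge lengths, viewed as a metric space with
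distance $d$. Let $S$ be a set of $n\ge2$ distinct points of $\tree$, called
\emph{samples}. They may be tips, internal nodes or points along edges. We call
$(\tree,S)$ a \emph{design}. The trait follows
$dY_t=-\alpha(Y_t-\mu)\,dt+\sigma\,dB_t$ along each edge, with independent noise
on different edges, and is stationary at the root. Thus $Y=(Y_i)_{i\in S}$ is
Gaussian, with
\[
\E Y=\mu\one,\qquad
\mathrm{Cov}(Y)=\frac{\sigma^2}{2\alpha}V_\alpha,\qquad
(V_\alpha)_{ij}=e^{-\alpha d(i,j)} .
\]
This law does not depend on the position of the root. The parameter space is
\[
\Theta=\R\times[\alpha_-,\alpha_+]\times[\sigma_-^2,\sigma_+^2],
\qquad 0<\alpha_-<\alpha_+<\infty,\quad 0<\sigma_-<\sigma_+<\infty .
\]
The MLE $(\hat\mu,\hat\alpha,\hat\sigma^2)$ is any maximizer of the likelihood
over $\Theta$. A \emph{contrast} is a vector $w$ with $w'\one=0$, or the
corresponding variable $w'Y$.

\subsection{Geometric setting}

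\begin{definition}[Effective sample size]
For $U\subseteq S$, let $M_\alpha(U)=\one'V_{\alpha,U}^{-1}\one$, where
$V_{\alpha,U}$ is the submatrix indexed by $U$. Put $M_\alpha(\emptyset)=0$ and
$M_\alpha=M_\alpha(S)$.
\end{definition}

When $\alpha$ is known, the MLE of $\mu$ has variance
$\sigma^2/(2\alpha M_\alpha)$. The number $M_\alpha$ is the effective sample
size in the sense of \cite{Ane08}. It is also the diversity index of \cite{SP},
and the magnitude of the metric space $(S,\alpha d)$ \cite{Leinster}.

\begin{definition}[Selection index]\label{def:I}
Let $N(r)$ be the largest number of samples at pairwise distances at least $r$,
and let $S_r(o)=\{i\in S: d(o,i)>r\}$. Set
\[
\Lambda=\int_0^1 rN(r)\,dr,
\qquad
\I=\Lambda+\min_{o\in S}\int_0^1M_1(S_r(o))\,dr .
\]
\end{definition}

The first term measures the information on $\alpha$ carried by the variances of
local differences. The second measures the information carried by trends. A
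trend observed in one place reveals only a combination of $\alpha$ and $\mu$, so
we count what remains after a ball is deleted. We will see that $1/2\le\I\le Cn$
and $1\le M_\alpha\le Cn$.

Given a root, the path between two samples descends from its \emph{apex} along
two \emph{arms}. One arm has length zero if one sample is an ancestor of the
other. Pairs of samples are \emph{disjoint} if no two of their paths share a
segment of positive length.

\begin{assumption}[Two scales]\label{ass}
For a constant $\eta\in(0,1)$ and some choice of root, there are
$r_0\in(0,1/\eta]$ and two families, each made of at least $\eta n$ disjoint
pairs, with the following property. In the first family all arms have length at
most $r_0$. In the second, all nonzero arms have length at least $(1+\eta)r_0$.
\end{assumption}

The scale $r_0$ may be arbitrarily small. The band assumption of \cite{AHR},
verified there for Yule trees, implies Assumption~\ref{ass} through the
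contrasts constructed in that paper. Assumption~\ref{ass} remains true, with a
smaller $\eta$, if $O(n)$ further samples are added anywhere. Some condition of
this kind is needed. On a star with $n$ edges of unit length, sampled at the
tips, $\I$ has order $n$, yet the law of the contrasts depends on
$(\alpha,\sigma^2)$ through a single number.

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.
Unless stated otherwise, the constants $c,C>0$ depend only on $\Theta$ and,
where Assumption~\ref{ass} is used, on $\eta$.

\subsection{Statement of results}

\paragraph{Results concerning rates}
The first two theorems hold for each design separately.

\begin{thm}[Rates of the joint MLE]\label{thm:upper}
For every $\zeta>0$ there is $C=C(\Theta,\eta,\zeta)$ such that, for every
design satisfying Assumption~\ref{ass} and every
$(\mu,\alpha,\sigma^2)\in\Theta$, with probability at least $1-\zeta$,
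\[
|\hat\mu-\mu|\le\frac{C}{\sqrt{\min(M_\alpha,\I)}},\qquad
|\hat\alpha-\alpha|\le\frac{C}{\sqrt{\I}},\qquad
|\hat\sigma^2-\sigma^2|\le\frac{C}{\sqrt n}.
\]
\end{thm}

\begin{thm}[Matching lower bounds]\label{thm:lower}
There is $c=c(\Theta)>0$ such that the following holds for every design and
every $(\alpha,\sigma^2)$ allowed by $\Theta$. Any estimator of the optimum, of
the selection strength or of the variance errs by at least
\[
c\min(M_\alpha,\I)^{-1/2},\qquad c\,\I^{-1/2},\qquad c\,n^{-1/2}
\]
respectively, with probability at least $1/10$, at some
$(\mu_1,\alpha_1,\sigma_1^2)\in\Theta$ with $|\alpha_1-\alpha|\le\I^{-1/2}$ and
$|\sigma_1^2-\sigma^2|\le n^{-1/2}$.
\end{thm}

This gives a consistency criterion that involves no unknown parameter.

\begin{cor}[Consistency]\label{cor:cons}
Consider a sequence of designs satisfying Assumption~\ref{ass} with a fixed
$\eta$. An estimator of $\alpha$ that is consistent uniformly over $\Theta$
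exists if and only if $\I\to\infty$. Such an estimator of $\mu$ exists if and
only if $\min(M_1,\I)\to\infty$. In both cases the MLE is one.
\end{cor}

\paragraph{Results concerning confidence intervals}
The profile likelihood ratio statistic of a parameter is twice the drop in the
maximized log-likelihood when that parameter is held at its true value.

\begin{thm}[Wilks' theorem]\label{thm:wilks}
Fix $(\mu,\alpha,\sigma^2)$ in the interior of $\Theta$. Consider a sequence of
designs satisfying Assumption~\ref{ass} with a fixed $\eta$, along which
$\I\to\infty$. Then the profile likelihood ratio statistic of each of $\mu$,
$\alpha$ and $\sigma^2$ converges in distribution to $\chi_1^2$.
\end{thm}

No condition is placed on $M_\alpha$, so the theorem also covers designs on
which $\hat\mu$ is inconsistent.

\subsection{Special cases}

We write $T_v$ for the age of a node $v$, measured from the living tips.

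\begin{cor}[Ultrametric trees]\label{cor:ultra}
If $S$ is the set of tips of an ultrametric tree, then
\[
M_\alpha\lesssim\I\asymp1+\sum_v\min(T_v,1)^2,
\]
where a node with $k$ children is counted $k-1$ times. Hence, under
Assumption~\ref{ass}, $\hat\mu$ has the same rate as when $\alpha$ is known.
\end{cor}

Under the band assumption of \cite{AHR} we have $\I\asymp n$. So the phase
transition found there holds for the joint MLE, and the rate $n^{-1/2}$ for
$\alpha$ is optimal. We now add fossils in the supercritical phase.

\begin{cor}[The value of a fossil]\label{cor:fossil}
Let $\tree$ be a complete binary tree with at least four tips and edges of
length $(\log2)/\lambda$, where $\lambda>2\alpha_+$. Let $S$ consist of all the
tips and an arbitrary set $F$ of internal nodes. Then Assumption~\ref{ass}
holds, $\I\asymp n$, and
\[
\min(M_\alpha,\I)\asymp M_\alpha\asymp n^{2\alpha/\lambda}+\sum_{v\in F}e^{2\alpha T_v},
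\]
with constants that also depend on $\lambda$.
\end{cor}

The next example shows the transition at $M_\alpha\asymp\I$.

\begin{example}[Short radiations]\label{ex:rad}
Let $k\ge2$ lineages descend from a sampled ancestor, and sample each one at
times $\omega/2$ and $\omega$, where $\omega\le1$. Assumption~\ref{ass} holds,
and
\[
M_\alpha\asymp1+k\omega,\qquad \I\asymp1+k\omega^2 .
\]
Take $\omega=k^{-b}$ and let $k\to\infty$. When $\alpha$ is known, $\mu$ has a
uniformly consistent estimator exactly when $b<1$. When $\alpha$ is unknown, it
has one exactly when $b<1/2$. If instead we sample two such radiations whose
ancestors are at distance $1$, then $\I\asymp M_\alpha\asymp1+k\omega$ and the
gap closes.
\end{example}

\section{Application to the design of studies with dated samples}

The quantities $M_\alpha$ and $\I$ can be computed before any trait is measured,
for each plausible $\alpha$. Our results suggest the following, at the level of
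orders of magnitude.
\begin{enumerate}
\item The age of a fossil matters. In Corollary~\ref{cor:fossil}, the $m$ oldest
nodes give an effective sample size of order $m(n/m)^{2\alpha/\lambda}$. By
contrast, $m$ fossils of bounded age change nothing until $m$ exceeds
$n^{2\alpha/\lambda}$.
\item In the same setting, the rate $n^{-1/2}$ for $\mu$ requires of order $n$
fossils, whichever nodes they occupy.
\item If $M_\alpha\gg\I$, further data improve the rate for $\mu$ only if they
increase $\I$. In Example~\ref{ex:rad} it is enough to divide the effort between
two distant clades.
\item If $M_\alpha\gg\I$, the generalized least squares standard error, which
treats $\alpha$ as known, is of smaller order than the minimax error for $\mu$.
Under the conditions of Theorem~\ref{thm:wilks}, profile likelihood intervals
remain valid.
\end{enumerate}

\section{Tools for the proofs}

In this section $\alpha,\beta,b$ range over the smallest interval containing
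$[\alpha_-,\alpha_+]$ and $1$. We write $\bar x=\min(x,1)$, and $\|\cdot\|_F$
for the Frobenius norm. Let
\[
\Sigma_\beta=V_\beta/(2\beta),\qquad \|f\|_\beta^2=f'\Sigma_\beta^{-1}f .
\]
By the Schur complement formula,
\begin{equation}\label{eq:schur}
2\beta M_\beta(U)=\min\{\|f\|_\beta^2: f=1\text{ on }U\}.
\end{equation}

\subsection{Pairs as coordinates}

Root the tree at a sample $o$, and let $t(y)=d(o,y)$. For a pair $a=\{i,j\}$ we
choose labels so that $t_i\ge t_j$. In a sum over pairs, $i$ and $j$ always
refer to the current pair. Its arms have lengths $p_a\ge q_a$, and
$\Delta_a=p_a-q_a=t_i-t_j$. Define
\[
z_a^\beta f=f_i-e^{-\beta\Delta_a}f_j,\qquad
g_a^\beta=z_a^\beta\one\asymp\bar\Delta_a .
\]
Let $\phi_a^\beta\in L^2(\tree)$ equal $e^{-\beta(t_i-t(y))}$ on the arm of $i$,
$-e^{-\beta(t_i-t(y))}$ on the arm of $j$, and $0$ elsewhere. Then
$\|\partial_\beta^k\phi_a^\beta\|^2\asymp\bar p_a^{\,2k+1}$ for $k=0,1,2$. If
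$F$ is absolutely continuous on $\tree$, with derivative $F'$ taken away from
the root, then integration along the arms gives
\begin{equation}\label{eq:zphi}
z_a^\beta F=\ip{\phi_a^\beta}{F'+\beta F}.
\end{equation}

\begin{lemma}[Pair expansion]\label{lem:frame}
There are weights $c_a^\beta\ge0$ such that
$\|f\|_\beta^2=2\beta f_o^2+|f|_\beta^2$, where
\[
|f|_\beta^2:=\sum_ac_a^\beta(z_a^\beta f)^2
=\min\Big\{\int_\tree(F'+\beta F)^2:F=f\text{ on }S\Big\}.
\]
The number $c_a^\beta e^{-\beta\Delta_a}=-(\Sigma_\beta^{-1})_{ij}$ does not
depend on the root.
\end{lemma}

\begin{proof}
If $Y\sim\mathcal N(0,\Sigma_\beta)$, then $e^{\beta t}Y-Y_o$ is a Brownian
motion on $\tree$ with variance element $e^{2\beta t}dt$, independent of $Y_o$.
Hence $\|f\|_\beta^2-2\beta f_o^2$ is the least energy
$\int e^{-2\beta t}(G')^2$ of a potential $G$ with $G_i=e^{\beta t_i}f_i$.
Setting $G=e^{\beta t}F$ gives the minimum above. Eliminating the unsampled
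nodes by star--mesh transformations (see \cite[Chapter 2]{LP}) writes this
energy as $\sum_{\{i,j\}}\kappa_{ij}(G_i-G_j)^2$ with $\kappa_{ij}\ge0$.
Finally, $G_i-G_j=e^{\beta t_i}z_a^\beta f$.
\end{proof}

Solving $F'+\beta F=\psi$ and using \eqref{eq:zphi}, we get
\begin{equation}\label{eq:bessel}
\sum_ac_a^\beta\ip{\phi_a^\beta}{\psi}^2\le\|\psi\|^2
\qquad\text{for all }\psi\in L^2(\tree).
\end{equation}
For $Y\sim\mathcal N(0,\Sigma_\beta)$ we have
$\E(z_a^\beta Y)^2=\|\phi_a^\beta\|^2$ and $\E|Y|_\beta^2=n-1$. Therefore
\begin{equation}\label{eq:foster}
\sum_ac_a^\beta\bar p_a\lesssim n .
\end{equation}
In particular $M_\beta\lesssim n$, and so $\I\lesssim n$.

\begin{lemma}[Long pairs have little weight]\label{lem:long}
For $0<r\le1$, we have $\sum_{p_a\ge r}c_a^\beta\lesssim N(r/2)/r$. Consequently
$\sum_ac_a^\beta\bar p_a^{\,3}\lesssim\Lambda$.
\end{lemma}

\begin{proof}
Take a maximal set of samples at pairwise distances at least $r/2$. For each
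member $k$, let $\psi_k$ be the indicator of the ancestors of $k$ within
distance $r$, so that $\|\psi_k\|^2\le r$. If $p_a\ge r$, choose a member $k$
with $d(i,k)<r/2$. The support of $\psi_k$ shares with the arm of $i$ a segment
of length $r/2$ lying within distance $r$ of $i$, and it shares no segment with
the other arm. So $\ip{\phi_a^\beta}{\psi_k}\gtrsim r$. Summing
\eqref{eq:bessel} over $k$ gives the first claim. Multiply it by $3r^2$ and
integrate over $(0,1]$ to get the second.
\end{proof}

\begin{lemma}[Changing the weights]\label{lem:compare}
For all $f$, we have $\sum_{p_a\le1}c_a^\alpha(z_a^\beta f)^2\lesssim|f|_\beta^2$.
\end{lemma}

\begin{proof}
Let $\psi=F'+\beta F$ for the minimizer $F$ of Lemma~\ref{lem:frame}. For each
integer $k\ge0$, put $\psi_k=e^{(\beta-\alpha)(t-k)}\psi\,1_{\{k\le t\le k+2\}}$.
If $p_a\le1$ and the apex of $a$ has depth in $[k,k+1)$, then
$\ip{\phi_a^\alpha}{\psi_k}=e^{(\beta-\alpha)(t_i-k)}z_a^\beta f$. Apply
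\eqref{eq:bessel} at $\alpha$, and use
$\sum_k\|\psi_k\|^2\lesssim\|\psi\|^2$.
\end{proof}

\subsection{The selection index in terms of pairs}

With the root at $o$, define
\[
J_\beta(o)=\sum_{p_a\le1}c_a^\beta\Delta_a^2\,\bar t_j .
\]

\begin{lemma}\label{lem:J}
For all $o,x\in S$, with the pair quantities computed for the root $o$,
\begin{align}
\Lambda+J_\beta(o)&\asymp\Lambda+\int_0^1M_1(S_r(o))\,dr,\label{eq:JM}\\
J_\beta(x)&\lesssim\Lambda+\sum_{p_a\le1}c_a^\beta\Delta_a^2\,\overline{d(x,j)} .
\label{eq:reroot}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:schur} and Lemma~\ref{lem:compare},
$M_\beta(S_r(o))\gtrsim\sum_{p_a\le1,\,t_j>r}c_a^\alpha\Delta_a^2$. For an upper
bound, use $f=\max(1,e^{\beta(r-t)})$ in \eqref{eq:schur}. It satisfies
$|z_a^\beta f|\lesssim\bar\Delta_a1_{\{t_i>r\}}$. Integrate both bounds over
$r$, and use $\bar t_i\le\bar t_j+\bar p_a$ and Lemma~\ref{lem:long}. This gives
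\[
J_\alpha(o)\lesssim\int_0^1M_\beta(S_r(o))\,dr\lesssim\Lambda+J_\beta(o)
\]
for all $\alpha,\beta$, which implies \eqref{eq:JM}.

We turn to \eqref{eq:reroot}. By Lemma~\ref{lem:long}, pairs with $d(i,j)>1$
contribute $O(\Lambda)$ to $J_\beta(x)$. For the other pairs,
Lemma~\ref{lem:frame} shows that moving the root from $o$ to $x$ changes
$c_a^\beta$ by a bounded factor. It changes $\Delta_a$ by at most $2l_a$, where
$l_a$ is the length shared by the path of $a$ and the segment $[o,x]$. So it
suffices to show that $\sum_{d(i,j)\le1}c_a^\beta l_a^2\lesssim\Lambda$.

Let $\psi$ be the indicator of the points of $[o,x]$ within distance $1$ of $S$.
The segment $[o,x]$ overlaps at most one arm of $a$, so
$|\ip{\phi_a^\beta}{\psi}|\gtrsim l_a$. Points of the support of $\psi$ at
pairwise distances at least $3$ yield samples at pairwise distances at least
$1$. Thus $\|\psi\|^2\le6N(1)\le12\Lambda$, and \eqref{eq:bessel} completes the
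proof.
\end{proof}

From now on, unless stated otherwise, $o$ is a minimizer in
Definition~\ref{def:I}. By \eqref{eq:JM} and Lemma~\ref{lem:long},
\begin{equation}\label{eq:budget}
\sum_ac_a^\beta\big(\bar p_a^{\,3}+\bar\Delta_a^2\,\bar t_j\big)\lesssim\I .
\end{equation}

\subsection{Sensitivity to the selection strength}

We realize all selection strengths on one probability space. Let $B$ be a white
noise on $\tree$, and let $\xi$ be an independent standard normal variable. Put
\[
Y_i^\beta=(2\beta)^{-1/2}e^{-\beta t_i}\xi+U_i^\beta,\qquad
U_i^\beta=\int_{[o,i]}e^{-\beta d(y,i)}B(dy).
\]
Then $Y^\beta\sim\mathcal N(0,\Sigma_\beta)$. A dot denotes a derivative in
$\beta$. Each field $X\in\{Y^\beta,\dot Y^\beta,\ddot Y^\beta\}$ satisfies
\begin{equation}\label{eq:holder}
\E X_o^2\lesssim1,\qquad \E(X_j-X_o)^2\lesssim\bar t_j .
\end{equation}
Since $z_a^\alpha Y^\alpha=B(\phi_a^\alpha)$, we have the identity
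\begin{equation}\label{eq:key}
z_a^\beta Y^\alpha=B(\phi_a^\alpha)+(e^{-\alpha\Delta_a}-e^{-\beta\Delta_a})Y_j^\alpha .
\end{equation}
Write $\eps=\beta-\alpha$. The coefficient of $Y_j^\alpha$ is
$(\eps/\beta)g_a^\beta+O(|\eps|\bar\Delta_a^2)$. Therefore the vector
\begin{equation}\label{eq:W}
W=Y^\alpha-Y^\beta-(\eps/\beta)Y_o^\alpha\one
\end{equation}
satisfies
\begin{equation}\label{eq:zW}
z_a^\beta W=(\eps/\beta)g_a^\beta(Y_j^\alpha-Y_o^\alpha)+R_a,
\qquad \E R_a^2\lesssim\eps^2\bar p_a^{\,3}.
\end{equation}
Also $\E W_o^2\lesssim\eps^2$. By \eqref{eq:budget}, and then by dividing by
$\eps$ and letting $\alpha\to\beta$,
\begin{equation}\label{eq:WZ}
\E\|W\|_\beta^2\lesssim\eps^2\I,\qquad
\E\|Z\|_\beta^2\lesssim\I,\quad\text{where }Z=\dot Y^\beta+\beta^{-1}Y_o^\beta\one .
\end{equation}

Let $v_\beta=1/(2\beta M_\beta)$ and $w_\beta=v_\beta\Sigma_\beta^{-1}\one$. The
MLE of $\mu$ for a given $\beta$ is $w_\beta'Y$. Let $\Omega_\beta$ be the
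covariance matrix of a fixed basis of contrasts of $Y^\beta$.

\begin{lemma}[Derivative bounds]\label{lem:speed}
We have
\[
\|\Omega_\beta^{-1/2}\dot\Omega_\beta\Omega_\beta^{-1/2}\|_F\lesssim\sqrt\I,\qquad
|\dot v_\beta|\lesssim\sqrt\I\,v_\beta,\qquad
\dot w_\beta'\Sigma_\beta\dot w_\beta\lesssim1+\I v_\beta .
\]
\end{lemma}

\begin{proof}
Drop the index $\beta$, and let $\Gamma=\E[ZY']$. The coordinates of
$\Sigma^{-1/2}Y$ are orthonormal, so Bessel's inequality and \eqref{eq:WZ} give
$\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\|_F\lesssim\sqrt\I$. With $e_o$ the
coordinate vector of $o$,
\[
\dot\Sigma=\Gamma+\Gamma'-\beta^{-1}(\one e_o'\Sigma+\Sigma e_o\one').
\]
The last term vanishes as a bilinear form on contrasts, which proves the first
bound. The second follows from
\begin{equation}\label{eq:vdot}
\dot v=w'\dot\Sigma w=2w'\Gamma w-2v/\beta .
\end{equation}
Finally, $\dot w$ is a contrast. Differentiating $\Sigma w=v\one$ gives
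$\dot w'\Sigma\dot w=-\dot w'(\Gamma+\Gamma')w+\beta^{-1}\dot w'\Sigma e_o$. The
third bound follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Separation by disjoint pairs}

This is the only step that uses Assumption~\ref{ass}. Let $s$ be the logarithm
of a ratio of two variances allowed by $\Theta$. Let $x_1\ge\dots\ge x_{n-1}$ be
the logarithms of the eigenvalues of $e^s\Omega_\beta\Omega_\alpha^{-1}$. The
Hellinger affinity of the two laws of the contrasts is $e^{-D}$, where
\begin{equation}\label{eq:D}
D=\tfrac12\sum_l\log\cosh(x_l/2)\asymp\sum_l\min(x_l^2,|x_l|).
\end{equation}

\begin{prop}\label{prop:sep}
Under Assumption~\ref{ass}, we have $\eps^2\Lambda+ns^2\lesssim1+D$.
\end{prop}

\begin{proof}
In this proof, arms and depths refer to the root in Assumption~\ref{ass}. By
symmetry we may take $\eps\ge0$. We may also take $n\ge2/\eta$, since otherwise
the left side is bounded. Let $x_k^+$ and $x_k^-$ be the averages of the $k$
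largest and of the $k$ smallest $x_l$.

Put $\nu_b(p)=\int_0^pe^{-2br}dr$ and $\rho(p)=\nu_\beta(p)/\nu_\alpha(p)$, with
$\rho(0)=1$. Then $-\log\rho(p)=2\int_\alpha^\beta m_b(p)\,db$, where
$m_b(p)=1/(2b)-p/(e^{2bp}-1)$. The function $m_b$ is increasing and comparable
to $\bar p$, and its derivative is bounded below on bounded intervals. So $\rho$
is nonincreasing, and
\begin{equation}\label{eq:rho}
-\log\rho(p)\asymp\eps\bar p,\qquad
\log\rho((1+\eta)r_0)\le\log\rho(r_0)-c\eps r_0 .
\end{equation}

\emph{Step 1: a determinant bound.}
Take $k\ge2$ disjoint pairs. Under $\Sigma_\alpha$ the variables $z_a^\alpha Y$
are independent. Normalize them to have variance one, and let $K$ be their
covariance matrix under $\Sigma_\beta$.

Under $\Sigma_\beta$, the variable $z_a^\alpha Y$ is an integral of the noise on
the arms of $a$, plus $O(\eps\bar\Delta_a)$ times the state at the apex. After
normalization, the variance $\rho_a$ of the integral is a weighted average of
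$\rho(p_a)$ and $\rho(q_a)$. The integrals are independent. Moreover, if the
pairs are ordered by increasing depth of apex, each integral is independent of
its own apex state and of all earlier variables. It follows that
\[
\det K\ge\prod_a\rho_a,\qquad
\log\|K\|_{\rm op}\le\mathcal E:=C\eps\Big(1+\big(\textstyle\sum_a\bar p_a\big)^{1/2}\Big).
\]
The span of our $k$ variables contains a space of contrasts of dimension $k-1$.
By Cauchy interlacing, the restriction of $K$ to it has determinant at least
$\det K/\|K\|_{\rm op}$, and at most $\exp\sum_{l<k}(x_l-s)$. Hence
\begin{equation}\label{eq:top}
(k-1)(x_{k-1}^+-s)\ge\sum_a\log\rho(p_a)-\mathcal E .
\end{equation}
The same argument with $\alpha$ and $\beta$ exchanged gives
\begin{equation}\label{eq:bottom}
(k-1)(x_{k-1}^--s)\le\sum_a\log\tilde\rho_a+\mathcal E .
\end{equation}
Here $\tilde\rho_a$ is the average of $\rho(p_a)$ and $\rho(q_a)$ with weights
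proportional to $\nu_\alpha(p_a)$ and $e^{-2\beta\Delta_a}\nu_\alpha(q_a)$. The
first weight is the larger one, so
\begin{equation}\label{eq:tilde}
\log\tilde\rho_a\le-c\eps\bar p_a .
\end{equation}
We will use that $\mathcal E\le\delta\eps\sum_a\bar p_a+C_\delta$ for every
$\delta>0$.

\emph{Step 2: the variance parameter.}
Let $k=\lceil\eta n\rceil$ and $y=s+\log\rho(r_0)$. Applied to the first family,
\eqref{eq:top} gives $x_{k-1}^+\ge y-2\delta\eps r_0-C_\delta/k$.

In the second family, $\tilde\rho_a\le\rho((1+\eta)r_0)$. By \eqref{eq:rho} and
\eqref{eq:tilde}, the difference $\log\tilde\rho_a-\log\rho(r_0)$ is at most
$-c\eps r_0$, and also at most $C\eps r_0-c\eps\bar p_a$. A convex combination
shows that it is at most $-c'\eps\bar p_a$. Since $\bar p_a\gtrsim r_0$,
\eqref{eq:bottom} gives $x_{k-1}^-\le y-c\eps r_0+C/k$.

For small $\delta$, these two inequalities imply
\[
|s|\lesssim|y|+\eps r_0\lesssim\max(|x_{k-1}^+|,|x_{k-1}^-|)+1/k .
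\]
Since $s$ is bounded, Jensen's inequality for $\log\cosh$ yields
$ns^2\lesssim1+D$.

\emph{Step 3: the selection strength.}
For $2\le k\le n/2$, let $\ell_k=\max\{r\le1:N(r)\ge2k\}$. Then
$\Lambda\le3/2+\sum_k\ell_k^2$. Take $2k$ samples at pairwise distances at least
$\ell_k$, and match them so as to minimize the total distance. The pairs are
disjoint, since two overlapping pairs could be rematched at a lower cost. They
have $p_a\ge\ell_k/2$. So \eqref{eq:bottom} and \eqref{eq:tilde} give
$x_{k-1}^-\le s-c\eps\ell_k+C/k$. As $\eps\ell_k$ is bounded,
\[
\eps\ell_k\lesssim|s|+1/k+\min(1,|x_{k-1}^-|).
\]
By Step 2, it remains to check that $\sum_k\min(1,|x_k^-|)^2\lesssim D$. Split
$(x_l)$ into the terms with $|x_l|\le1$ and the rest. By Hardy's inequality, the
first part contributes $O(\sum_{|x_l|\le1}x_l^2)$. If the second part has
$\ell^1$ norm $L$, it contributes $O(\sum_k\min(1,L/k)^2)=O(L)$. Now use
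\eqref{eq:D}.
\end{proof}

\section{Proofs of the main results}

By a change of location and scale, we take the true parameter to be
$(0,\alpha,1)$, so that the data are $Y^\alpha$. A candidate covariance
$e^s\Sigma_\beta$ is denoted by $\theta=(\beta,s)$, and $\theta_0=(\alpha,0)$.
Put
\[
\eps=\beta-\alpha,\qquad u(\theta)=(\I\eps^2+ns^2)^{1/2}.
\]
Let $\ell(\theta)$ be the log-likelihood maximized over the mean, and let
$L(\theta)$ be the density of the contrasts. Under $\theta$, the variable
$w_\beta'Y$ is independent of the contrasts. Hence
\begin{equation}\label{eq:profile}
\ell(\theta)=\log L(\theta)-\tfrac12\log(e^sv_\beta)+\text{const}.
\end{equation}
By Lemma~\ref{lem:speed}, $\ell(\theta)-\ell(\theta_0)$ and
$\log(L(\theta)/L(\theta_0))$ differ by $O(u(\theta))$.

\subsection{The likelihood when trends dominate}

Proposition~\ref{prop:sep} is too weak when $\I\gg\Lambda$. In that case the
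likelihood is controlled by one random variable,
\[
\V=\min_m\sum_{p_a\le1}c_a^\alpha\Delta_a^2\,(Y_j^\alpha-m)^2 .
\]
Write this weighted variance as a double sum of squared differences, and use
$\E(Y_j^\alpha-Y_x^\alpha)^2\asymp\overline{d(x,j)}$. With Lemma~\ref{lem:J},
this gives
\begin{equation}\label{eq:EV}
\E\V\gtrsim\min_{x\in S}\sum_{p_a\le1}c_a^\alpha\Delta_a^2\,\overline{d(x,j)}
\ge c\I-C\Lambda .
\end{equation}

\begin{lemma}\label{lem:drop}
For each $\theta$, with $u=u(\theta)$,
\[
2\big(\ell(\theta_0)-\ell(\theta)\big)\ge c\,\eps^2\V-Q_\theta ,
\]
where $Q_\theta$ is a polynomial of degree at most two in Gaussian variables,
and $\|Q_\theta\|_{L^2}\lesssim1+u+u^2\sqrt{\Lambda/\I}$.
\end{lemma}

\begin{proof}
Let $\ip{\cdot}{\cdot}_\beta$ be the bilinear form of $|\cdot|_\beta$. Its
kernel is spanned by $e^{-\beta t}$. Define
$\Phi_b:\R^{S\setminus\{o\}}\to L^2(\tree)$ by
$\Phi_be_i=e^{-bd(\cdot,i)}1_{[o,i]}$, and put
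\[
\LL(b)=\log\det\Phi_b'\Phi_b,\qquad \tau(b)=\E\ip{U^\beta}{U^b}_\beta .
\]
We identify $z_a=z_a^\beta$ with the vector $e_i-e^{-\beta\Delta_a}e_j$, reading
$e_o$ as $0$ in this proof. Omitted indices equal $\beta$. Then
$(\Phi'\Phi)^{-1}=\sum_ac_az_az_a'$, and $\Pi=\sum_ac_a\phi_a\otimes\phi_a$ is
the orthogonal projection onto the range of $\Phi$.

\emph{Step 1: the log-determinant.}
We have $\tau(b)=\sum_ac_a\ip{\phi_a}{\Phi_bz_a}$, and $\phi_a$ is supported on
the arms of $a$. By Lemma~\ref{lem:long} and \eqref{eq:foster},
\begin{equation}\label{eq:tau}
|\tau'(b)|\lesssim\sum_ac_a\bar p_a^{\,2}\lesssim\sqrt{n\Lambda},\qquad
|\tau''(b)|\lesssim\Lambda .
\end{equation}
Differentiating $\LL$ gives $\LL'(\beta)=2\tau'(\beta)$ and
\begin{equation}\label{eq:L2}
\tfrac12\LL''(\beta)=\tau''(\beta)+\sum_ac_a\|(\Id-\Pi)\dot\Phi z_a\|^2
-\sum_{a,a'}c_ac_{a'}\ip{\phi_a}{\dot\Phi z_{a'}}\ip{\phi_{a'}}{\dot\Phi z_a}.
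\end{equation}
As in \eqref{eq:key},
$\dot\Phi z_a=\dot\phi_a-\Delta_ae^{-\beta\Delta_a}\Phi e_j$. The last term lies
in the range of $\Pi$, so
\begin{equation}\label{eq:Pi}
\tfrac12\|\dot\Pi\|_F^2=\sum_ac_a\|(\Id-\Pi)\dot\Phi z_a\|^2\lesssim\Lambda .
\end{equation}

For the double sum, write $\dot\Phi z_a=A_a+E_a$, where $A_a$ is supported on
the arms and $E_a$ on the path from $o$ to the apex. Then
$\|A_a\|^2\lesssim\bar p_a^{\,3}$ and
$\|E_a\|^2\lesssim\bar\Delta_a^2\bar t_j$. If $\ip{\phi_a}{E_{a'}}\neq0$, the
apex of $a$ is a strict ancestor of the apex of $a'$. Thus
\[
\ip{\phi_a}{E_{a'}}\ip{\phi_{a'}}{E_a}=0\qquad\text{for all }a,a'.
\]
By Cauchy--Schwarz, \eqref{eq:bessel}, Lemma~\ref{lem:long} and
\eqref{eq:budget}, the other terms of the double sum total
$O(\sqrt{\Lambda\I})$. So $|\LL''|\lesssim\sqrt{\Lambda\I}$ at every value of
the selection strength, and Taylor's formula gives
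\begin{equation}\label{eq:mean}
\big|2(\tau(\alpha)-\tau(\beta))+\LL(\beta)-\LL(\alpha)\big|\lesssim\eps^2\sqrt{\Lambda\I}.
\end{equation}

\emph{Step 2: expansion of the likelihood.}
Bound $\ell(\theta_0)$ below by its value at mean $0$, and discard the
nonnegative root term of $\|Y^\alpha-m\one\|_\beta^2$. This gives
\[
2(\ell(\theta_0)-\ell(\theta))\ge e^{-s}\min_m|Y^\alpha-m\one|_\beta^2+ns
-|U^\alpha|_\alpha^2+\LL(\beta)-\LL(\alpha)-\xi^2-C .
\]
Let $e=\one/|\one|_\beta$. By \eqref{eq:W}, the minimum equals
\[
\min_m|W-m\one|_\beta^2+|U^\beta|_\beta^2+2\ip{U^\beta}{W}_\beta
-\ip{U^\beta}{e}_\beta^2-2\ip{U^\beta}{e}_\beta\ip{W}{e}_\beta .
\]
We put everything except the first term into $Q_\theta$, as follows.
\begin{itemize}
\item The variable $\ip{U^\beta}{e}_\beta$ is standard normal. By \eqref{eq:WZ},
the last two terms have $L^2$ norm $O(1+u)$.
\item We have $|U^\beta|_\beta^2\sim\chi^2_{n-1}$, and
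$e^{-s}|U^\beta|_\beta^2+ns\ge|U^\beta|_\beta^2+(e^{-s}-1)(|U^\beta|_\beta^2-n)$.
The last product has $L^2$ norm $O(u)$.
\item The difference $|U^\beta|_\beta^2-|U^\alpha|_\alpha^2$ is the centered
quadratic form of $\Pi_\beta-\Pi_\alpha$ in $B$. By \eqref{eq:Pi}, its $L^2$
norm is $O(u)$.
\item The variable $\ip{U^\beta}{W}_\beta$ has variance at most
$2\E|W|_\beta^2\lesssim u^2$, and mean $\tau(\alpha)-\tau(\beta)$. By
\eqref{eq:tau} and \eqref{eq:mean},
\[
\big|2e^{-s}(\tau(\alpha)-\tau(\beta))+\LL(\beta)-\LL(\alpha)\big|
\lesssim|s\eps|\sqrt{n\Lambda}+\eps^2\sqrt{\Lambda\I}\lesssim u^2\sqrt{\Lambda/\I}.
\]
\end{itemize}
For the first term, Lemma~\ref{lem:compare} and \eqref{eq:zW} give
\[
\min_m|W-m\one|_\beta^2\ge c\eps^2\V-C\sum_ac_a^\alpha R_a^2 .
\]
The last sum has $L^2$ norm $O(\eps^2\Lambda)$ by Lemma~\ref{lem:long}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

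\begin{prop}[Localization]\label{prop:local}
Under Assumption~\ref{ass}, for each $\zeta>0$ there is
$R=R(\Theta,\eta,\zeta)$ such that, with probability at least $1-2\zeta$,
\[
\ell(\theta)-\ell(\theta_0)<-u(\theta)\qquad\text{whenever }u(\theta)\ge R .
\]
\end{prop}

\begin{proof}
Constants may now depend on $\zeta$. A nonnegative Gaussian quadratic form with
mean one has Laplace transform at most $(1+2t)^{-1/2}$. So it is at most $x$
with probability at most $\sqrt{ex}$. Therefore the event
$G=\{\V\ge\zeta^2\E\V/3\}$ has probability at least $1-\zeta$.

\emph{Step 1: a single point.}
We claim that for each fixed $A$, and all $\theta$ with $u=u(\theta)$ large
enough,
\begin{equation}\label{eq:point}
\P\big(G,\ L(\theta)\ge e^{-Au}L(\theta_0)\big)\lesssim u^{-4}.
\end{equation}
Suppose that $ns^2\ge u^2/2$ or $\I/\Lambda\le\sqrt u$. Then
Proposition~\ref{prop:sep} gives $D\ge cu^{3/2}-C$. By Markov's inequality for
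$\sqrt{L(\theta)/L(\theta_0)}$, the probability is at most $e^{Au/2-D}$.

Otherwise $\eps^2\I\ge u^2/2$ and $\I/\Lambda>\sqrt u$. By \eqref{eq:EV}, we
have $\eps^2\V\gtrsim u^2$ on $G$. By Lemma~\ref{lem:drop} and
\eqref{eq:profile}, the event in \eqref{eq:point} then forces
$Q_\theta\gtrsim u^2$, whereas $\|Q_\theta\|_{L^2}\lesssim u^{7/4}$. The
$L^{16}$ and $L^2$ norms of a Gaussian polynomial of degree two are comparable
\cite[Chapter 5]{Janson}, so \eqref{eq:point} follows from Markov's inequality.

\emph{Step 2: a cell.}
We use a covering argument in the manner of \cite{IH}. In the coordinates
$(\sqrt\I\beta,\sqrt n\,s)$, divide the parameter rectangle into cells with
sides between $\delta/2$ and $\delta$, for a small constant $\delta$. For a cell
with center $\theta$, let $X$ be the supremum of $L(\theta')/L(\theta)$ over the
cell.

By Lemma~\ref{lem:speed}, every covariance of contrasts in the cell, whitened by
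the one at $\theta$, is within $C\delta$ of the identity in Frobenius norm. So
for small $\delta$ we have $\E_\theta(L(\theta')/L(\theta))^7\lesssim1$. By the
same lemma, the score at $\theta'$ has bounded moments under $\theta'$. By
Cauchy--Schwarz, the ratio $L(\theta')/L(\theta)$ and its gradient have bounded
fourth moments under $\theta$. The planar Sobolev embedding
$W^{1,4}\subset L^\infty$ now gives $\E_\theta X^2\lesssim1$.

Suppose that $\ell(\theta')-\ell(\theta_0)\ge-u(\theta')$ somewhere in the cell,
and that $u=u(\theta)\ge1$. Then $L(\theta_0)\le e^{C_0u}XL(\theta)$ for a
constant $C_0$. So either $L(\theta)\ge e^{-(2C_0+1)u}L(\theta_0)$, which is
covered by \eqref{eq:point}, or $X\ge e^{(C_0+1)u}$. By a change of measure, the
second case has probability at most
\[
e^{C_0u}\,\E_\theta\big[X;\ X\ge e^{(C_0+1)u}\big]\lesssim e^{-u}.
\]
Summing over the cells that meet $\{u\ge R\}$ gives $O(R^{-2})$, which is at
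most $\zeta$ for large $R$.
\end{proof}

The proposition gives the bounds on $\hat\alpha$ and $\hat\sigma^2$. It remains
to bound $\hat\mu=w_{\hat\alpha}'Y^\alpha$. On the interval
$|\beta-\alpha|\le R/\sqrt\I$, Lemma~\ref{lem:speed} shows that $v_\beta$ and
the variances of all contrasts change by a factor at most $e^{CR}$. Since
$\dot w_\beta$ is a contrast,
\begin{equation}\label{eq:wdot}
\E(\dot w_\beta'Y^\alpha)^2\le C_R(1+\I v_\alpha)
\end{equation}
on this interval. Integrating over it,
\[
\E\sup_\beta|w_\beta'Y^\alpha|\le\sqrt{v_\alpha}+\int\E|\dot w_\beta'Y^\alpha|\,d\beta
\le C_R\big(M_\alpha^{-1/2}+\I^{-1/2}\big).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose an admissible $\beta$ with $|\eps|=\delta/\sqrt\I$, for a small constant
$\delta$. By Lemma~\ref{lem:speed} and Pinsker's inequality, the laws of the
contrasts under $\alpha$ and $\beta$ are within $1/20$ in total variation. Draw
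$\mu$ uniformly from an interval. As the interval grows, the joint law of the
contrasts and $Y_o$ approaches, in total variation, a product law in which $Y_o$
is uniform. So for a long enough interval, the two mixture laws $P_\alpha$ and
$P_\beta$ of $Y$ are within $1/10$.

Le Cam's two-point argument now gives the bound for the selection strength. The
bound for the variance follows by changing $\sigma^2$ by $\delta/\sqrt n$. The
bound $cM_\alpha^{-1/2}$ for the optimum follows by changing $\mu$ by
$\delta\sqrt{v_\alpha}$.

It remains to prove the bound $c\I^{-1/2}$ for the optimum when $M_\alpha/\I$
exceeds a large constant. Note that $v_\beta\asymp v_\alpha$ and
$(w_\beta'W)^2\le v_\beta\|W\|_\beta^2$. By \eqref{eq:W} and \eqref{eq:WZ},
\begin{equation}\label{eq:shift}
w_\beta'Y^\alpha=(\eps/\beta)Y_o^\alpha+O_{L^2}(M_\alpha^{-1/2}).
\end{equation}
The variable $Y_o^\alpha$ is normal with variance $1/(2\alpha)$. So we can fix a
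small $\kappa>0$ such that, when $M_\alpha/\I$ is large,
\[
P_\alpha\big(|w_\beta'Y-w_\alpha'Y|\le4\kappa|\eps|\big)\le0.1,\qquad
P_b\big(|w_b'Y-\mu|>\kappa|\eps|\big)\le0.1\quad(b=\alpha,\beta).
\]
Suppose that an estimator is within $\kappa|\eps|$ of $\mu$ with probability at
least $0.9$ under both mixtures. Then, under $P_\alpha$, it is within
$2\kappa|\eps|$ of $w_\alpha'Y$ with probability at least $0.8$, and within
$2\kappa|\eps|$ of $w_\beta'Y$ with probability at least $0.7$. This contradicts
the first inequality in the display. \qed

\subsection{Proof of Theorem~\ref{thm:wilks}}

The observed information may remain random in the limit. We handle this with
Gaussian integration by parts, an approach to mixed normal limits used in
\cite{NN}.

\begin{lemma}\label{lem:mixed}
Consider a sequence of standard Gaussian vectors $X$, with a fixed number of
matrices $H_r$ and vectors $e_r$. Suppose that $\|H_r\|_F$ and $\|e_r\|$ are
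bounded, and that $\|H_rH_{r'}\|_F\to0$ and $\|H_re_{r'}\|\to0$ for all $r,r'$.
Put $X_r=H_rX+e_r$, and
\[
\mathcal S_r=\ip{X}{X_r}-\tr H_r,\qquad \J_{rr'}=\ip{X_r}{X_{r'}}+\tr H_rH_{r'} .
\]
For fixed $h$, let $H=\sum h_rH_r$ and $e=\sum h_re_r$. Then the log-likelihood
ratio at $X$ of $\mathcal N(e,(\Id+H)(\Id+H)')$ to $\mathcal N(0,\Id)$ is
\[
h'\mathcal S-\tfrac12h'\J h+o_p(1).
\]
In every subsequential limit, $\mathcal S$ has conditional law
$\mathcal N(0,\J)$ given $\J$.
\end{lemma}

\begin{proof}
Since $(\Id+H)(\Id-H)=\Id-H^2$, the inverse of $\Id+H$ is bounded. It equals
$\Id-H+H^2$ up to a matrix whose trace norm tends to $0$. The spectral radius of
$H$ tends to $0$, so $\log\det(\Id+H)=\tr H-\frac12\tr H^2+o(1)$. Also
$\ip{X}{H^2X}=\tr H^2+o_p(1)$. Substituting these in the density gives the
expansion.

Let $f$ and $g$ be smooth and bounded with bounded derivatives. Integration by
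parts gives
\[
\E\big[h'\mathcal S\,f(h'\mathcal S)g(\J)\big]
=\E\ip{\nabla\{f(h'\mathcal S)g(\J)\}}{HX+e}.
\]
By the hypotheses, $\ip{\nabla h'\mathcal S}{HX+e}-h'\J h\to0$ and
$\ip{\nabla\J_{rr'}}{HX+e}\to0$ in $L^1$. The variables $\mathcal S,\J$ are
bounded in $L^2$. So every limit satisfies
$\E[h'\mathcal Sf(h'\mathcal S)\mid\J]=h'\J h\,\E[f'(h'\mathcal S)\mid\J]$, which
characterizes the stated law.
\end{proof}

Put $\kappa=\log^3(2+\Lambda)$. Then $\kappa=o(\I)$, and $n\to\infty$.

\paragraph{Step 1: an operator bound}
We claim that, for every $\beta$,
\begin{equation}\label{eq:op}
\sum_ac_a\ip{\dot\phi_a}{\psi}^2\lesssim\kappa\|\psi\|^2 .
\end{equation}
Recall that $\dot\phi_a=-(t_i-t)\phi_a$. Fix $l\ge2$, and let
$\psi_k=\psi1_{\{k-l\le t\le k+1\}}$. For $t_i\in[k,k+1)$,
\[
\ip{\dot\phi_a}{\psi_k}=-(t_i-k)\ip{\phi_a}{\psi_k}-\ip{\phi_a}{(k-t)\psi_k}.
\]
By \eqref{eq:bessel}, these terms contribute $O(l^3\|\psi\|^2)$ in total. The
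remainder $\ip{\dot\phi_a}{\psi-\psi_k}$ is $O(e^{-cl}\|\psi\|)$, and it
vanishes unless $p_a>1$. Lemma~\ref{lem:long} and the choice
$l=C\log(2+\Lambda)$ prove the claim.

For $\chi=(\chi_0,\psi)\in\R\oplus L^2(\tree)$, write $Y[\chi]$, $\dot Y[\chi]$
and $Z[\chi]$ for the vectors obtained by substituting $\chi$ for $(\xi,B)$. Let
$f=Y[\chi]$, so that $\|f\|_\beta\le\|\chi\|$. Differentiating \eqref{eq:key},
\[
z_aZ[\chi]=\ip{\dot\phi_a}{\psi}-\Delta_ae^{-\beta\Delta_a}(f_j-f_o)+O(\bar\Delta_a^2)f_o .
\]
Therefore
\begin{equation}\label{eq:Zchi}
\|Z[\chi]\|_\beta^2\lesssim\kappa\|\chi\|^2+\sum_ac_a\bar\Delta_a^2(f_j-f_o)^2
+\min(\I,M_\beta)f_o^2 .
\end{equation}
If $f$ is constant, the right side is $O(\kappa\|\chi\|^2)$. In particular, take
the unit vector $\chi$ representing $w_\beta'Y^\beta/\sqrt{v_\beta}$, for which
$f=\sqrt{v_\beta}\,\one$. Then
$|w'\Gamma w|=\sqrt v\,|w'Z[\chi]|\lesssim\sqrt\kappa\,v$, and \eqref{eq:vdot}
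gives
\begin{equation}\label{eq:vsharp}
|\dot v_\beta|\lesssim\sqrt\kappa\,v_\beta .
\end{equation}

\paragraph{Step 2: the local model}
It suffices to treat subsequences of two types.
\begin{itemize}
\item[(A)] $M_\alpha/\I$ is bounded. Let $P=\Id$.
\item[(B)] $M_\alpha/\I\to\infty$. Let $Pf=f-(w_\alpha'f)\one$.
\end{itemize}
Equip the range of $P$ with $\|\cdot\|_\alpha$, so that $X=PY^\alpha$ is
standard Gaussian there. In both cases the bounds \eqref{eq:WZ} and
\eqref{eq:Zchi}, at $\beta=\alpha$, hold with $P\dot Y$ in place of $Z$. Define
the linear map $\D$ by $\D X=\E[P\dot Y^\alpha\mid X]$. Then
$\|\D\|_F^2\lesssim\I$. Also $\D f=P\dot Y[\chi_f]$, where $\chi_f$ is the
vector of least norm with $Y[\chi_f]=f$, and $\|\chi_f\|=\|f\|_\alpha$. We need
four estimates.

First, $P\dot Y^\alpha$ satisfies \eqref{eq:holder}. In case (B) this uses
$P\dot Y^\alpha=PZ$ and $\E(w_\alpha'Z)^2\lesssim v_\alpha\I$. Hence its
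conditional expectation $\D X$ satisfies \eqref{eq:holder} too. Insert $f=\D X$
in \eqref{eq:Zchi} and take expectations. By \eqref{eq:budget},
\[
\|\D^2\|_F^2\lesssim\kappa\I .
\]

Second, the residual $P\dot Y^\alpha-\D X$ is independent of $X$. It involves
only directions $\chi$ for which $Y[\chi]$ is constant. So its covariance has
operator norm $O(\kappa)$ and trace $O(\I)$, and hence Frobenius norm $o(\I)$.

Third, in case (A) the unit vector $e_3=\sqrt{v_\alpha}\,\one$ satisfies
$\|\D e_3\|_\alpha^2\lesssim\kappa$.

Fourth, $\E\|P\ddot Y^b\|_\alpha^2\lesssim\I$ for all $b$. To see this,
differentiate \eqref{eq:key} twice. This writes $z_a^\alpha\ddot Y^b$ as
$B(\ddot\phi_a^b)$ plus a combination of $Y_j^b$, $\dot Y_j^b$ and
$\ddot Y_j^b$. Each coefficient has the form
$\gamma g_a^\alpha+O(\bar\Delta_a^2)$, with $\gamma$ bounded and independent of
$a$. After subtracting a multiple of $\one$ whose coefficient is bounded in
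$L^2$, the claim follows from \eqref{eq:holder} and \eqref{eq:budget}.

Now put $\beta=\alpha+h_1/\sqrt\I$ and $s=h_2/\sqrt n$, and in case (A) let the
mean be $h_3\sqrt{v_\alpha}$. Set
\[
H_1=\D/\sqrt\I,\qquad H_2=\Id/(2\sqrt n),\qquad H_3=0,\qquad e_1=e_2=0 .
\]
The four estimates and Taylor's formula show that the covariance of
$e^{s/2}PY^\beta$ is $(\Id+H)(\Id+H)'+o(1)$ in Frobenius norm. They also verify
the hypotheses of Lemma~\ref{lem:mixed}. An error of this size changes the
log-likelihood ratio by $o_p(1)$. So the expansion of that lemma holds for the
full likelihood in case (A). In case (B) it holds for $L$, and hence for $\ell$
by \eqref{eq:profile} and \eqref{eq:vsharp}.

\paragraph{Step 3: maximization}
On bounded sets of $h$, the scores have bounded fourth moments under the true
law. This follows from Lemma~\ref{lem:speed}, whose proof also bounds the
whitened derivative of $\Sigma_\beta$ by $C\sqrt{\I+M_\beta}$. By Morrey's
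inequality the local log-likelihood is tight in the uniform norm, so the
expansion is locally uniform.

The limit $\J$ is almost surely nonsingular. Otherwise the limiting
log-likelihood ratio would vanish on a line with positive probability. Since
$\J_{33}=1$ in case (A), the function $u$ would be unbounded on that line, which
contradicts Proposition~\ref{prop:local}. That proposition and the bound on
$w_\beta'Y^\alpha$ following it also show that the constrained and unconstrained
maximizers are tight in $h$. Hence the statistic for the constraint $h_r=0$
converges to $(\J^{-1}\mathcal S)_r^2/(\J^{-1})_{rr}$, which is $\chi^2_1$ given
$\J$.

This leaves the statistic for $\mu$ in case (B). The log-likelihood at the true
mean is
\[
\ell(\theta)-(w_\beta'Y^\alpha)^2/(2e^sv_\beta).
\]
The expansion \eqref{eq:shift} holds for every fixed $h_1$, and \eqref{eq:wdot}
makes it locally uniform. Thus
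$\sqrt\I\,w_\beta'Y^\alpha=h_1Y_o^\alpha/\alpha+o_p(1)$, while $\I v_\beta\to0$.
So, with probability tending to one, the subtracted term vanishes at some
$h_1=o_p(1)$, and it diverges when $h_1$ stays away from $0$. The statistic for
$\mu$ therefore differs from that for $\alpha$ by $o_p(1)$. \qed

\subsection{Proofs for the corollaries and special cases}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it is enough to show that
$M_\alpha\le K$ implies a bound on $M_\beta$ depending only on $K$ and $\Theta$,
for all $\alpha,\beta$ in the range used in Section~4. Averaging $N(r)$ samples
at pairwise distances at least $r$ shows that
$1/M_\alpha\le1/N(r)+e^{-\alpha r}$. So $N(r)\le2K$ for some $r=r(K,\Theta)$.
Change the unit of time so that $r=1/2$. Lemmas~\ref{lem:frame}, \ref{lem:long}
and~\ref{lem:compare} then give
$M_\beta\le C(K,\Theta)\,(1+N(1/2)+M_\alpha)$.
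\end{proof}

In the next two proofs the tree carries its phylogenetic root $\varrho$, and $T$
is its height. Adding $\varrho$ to the sample in Lemma~\ref{lem:frame} and using
\eqref{eq:schur},
\begin{equation}\label{eq:var}
2\alpha M_\alpha=\min\Big\{2\alpha G(\varrho)^2+\int_\tree(G'+\alpha G)^2:G=1\text{ on }S\Big\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:ultra}]
Here $N(r)=1+\#\{v:2T_v\ge r\}$, so $\Lambda\asymp1+\sum_v\min(T_v,1)^2$. In
\eqref{eq:var}, take $G(y)$ to be $e^{\alpha T_y}$ times a piecewise linear
cutoff that equals $1$ at ages below $1/2$ and $0$ at ages above $1$. Only ages
in $(1/2,1)$ contribute to the integral, and there are at most $N(1)$ lineages
at such an age. So $M_\alpha\lesssim N(1)\le2\Lambda$. Since
$M_1(S_r(o))\le M_1$, we also get $\I\asymp\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fossil}]
Let $l=(\log2)/\lambda$. Pairs of tips with arms $l$, and pairs of tips with
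arms $2l$, verify Assumption~\ref{ass}. The tips alone give $\Lambda\gtrsim n$,
so $M_\alpha\lesssim n\asymp\I$.

In \eqref{eq:var}, write $G(y)=e^{\alpha T_y}(1-f(y))$. The constraint becomes
$f=0$ at the tips and $f_v=1-e^{-\alpha T_v}\asymp1$ for $v\in F$. After
minimizing along each edge, the objective is comparable to
\[
e^{2\alpha T}(1-f_\varrho)^2+\mathcal E(f),\qquad
\mathcal E(f)=\sum_v\ \sum_{v'\text{ child of }v}e^{2\alpha T_v}(f_v-f_{v'})^2 .
\]
Taking $f=0$ at the nodes outside $F$ gives the upper bound, because
$e^{2\alpha T}\asymp n^{2\alpha/\lambda}$.

For the lower bound, let $A_k^2=\sum_{T_v=kl}e^{2\alpha T_v}f_v^2$, and let
$E_k^2$ be the part of $\mathcal E(f)$ with $T_v=kl$. Averaging over the two
children of each node gives
\[
A_k\le2^{-1/2}(e^{\alpha l}A_{k-1}+E_k),\qquad A_0=0 .
\]
Since $\lambda>2\alpha_+$, the factor $2^{-1/2}e^{\alpha l}$ is bounded away
from $1$. Hence $\sum_kA_k^2\lesssim\mathcal E(f)$. So the objective is at least
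a constant times
$e^{2\alpha T}((1-f_\varrho)^2+f_\varrho^2)+\sum_{v\in F}e^{2\alpha T_v}$.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:rad}]
Pair each tip with the midpoint of its lineage for the first family, and with
the ancestor for the second. This verifies Assumption~\ref{ass} with
$r_0=\omega/2$. All branching points are sampled, so the Markov property gives
$M_\alpha=1+\sum_e\tanh(\alpha|e|/2)$, where $e$ runs over the segments joining
adjacent samples (see also \cite{Leinster}). Thus $M_\alpha\asymp1+k\omega$.

With one radiation, $N(r)\asymp k$ for $r\le2\omega$, while $N(r)=1$ for larger
$r$. If $o$ is the ancestor, then $S_r(o)$ is empty for $r\ge\omega$. Hence
$\I\asymp1+k\omega^2$. With two radiations, $S_r(o)$ contains a whole radiation
for every $o$ and every $r<1$. Hence $\I\asymp1+k\omega$.
\end{proof}

\end{document}
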